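# Greedy co-exposure maximization on reciprocal networks: a constant factor against a damped optimum

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform that hosts two opposing campaigns may want as many users as possible to see both. Tu, Aslay and Gionis formalized this goal for independent cascades, showed that it is not submodular, and gave an approximation factor that grows linearly with the budget. We identify a setting in which this dependence disappears.

Suppose that the budgets are equal, that a user may seed both campaigns, and that the four probabilities on each link (two campaigns, two directions) are within a factor $\rho$ of each other. The benchmark is the optimum with all probabilities multiplied by $\lambda\le 1$. If $\lambda\rho\le1-\varepsilon$, we prove that greedy seeding is an $O(\varepsilon^{-2})$-approximation, for every graph and budget. For fixed $\lambda,\rho$ with $\lambda\rho>1$, the problem is as hard to approximate as Densest $k$-Subgraph. For $\rho=1$, greedy is within $O(\log^2 n)$ of the undamped optimum at 99% of all virality levels. Requiring disjoint seeds costs a factor $1/p_*$ when every user has a link whose four probabilities are at least $p_*$.

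The guarantees follow from a new percolation inequality that takes the place of submodularity. A sampling version runs in near-linear time for fixed budgets and $\varepsilon$.

## 1 Introduction

Content that spreads virally tends to stay among the users who already agree with it. One proposed remedy is for the platform to choose the seeds of opposing campaigns so that their audiences overlap. Tu, Aslay and Gionis [1] introduced this problem as *co-exposure maximization* (CoEM). For budgets $k_r\le k_b$ they obtained the approximation factor $(1+2\lceil k_b/k_r\rceil)k_r$, and they asked for a better guarantee.

The obstacle is complementarity. A user whom each campaign reaches with probability $h$ is co-exposed with probability $h^2$. A group of $k$ seeds can therefore be worth $k^2$ times as much as any of its members, and finding such a group resembles finding a dense subgraph.

In this paper we show that this obstacle is fragile when influence is reciprocal. Seeds that reach the same users can also reach each other. If the probabilities are raised slightly, the nodes at which their cascades merge become good seeds individually. We make this precise in an inequality that holds for every user of every symmetric network (Theorem 4.2).

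Let $\rho$ be the largest ratio between two probabilities on the same link, and let the benchmark be the optimum with all probabilities multiplied by $\lambda$. For equal budgets and possibly shared seeds, our results are as follows.

| Regime | Approximability |
|---|---|
| $\lambda\rho\le 1-\varepsilon$ | factor $O(\varepsilon^{-2})$ (Theorem 4.3) |
| $\lambda\rho>1$, both fixed | as hard as Densest $k$-Subgraph (Theorem 4.1) |
| $\lambda=\rho=1$, worst case | no constant factor, assuming the Small-Set Expansion Hypothesis and $\mathbf P\ne\mathbf{NP}$ (Theorem 4.1) |
| $\lambda=\rho=1$, all probabilities scaled by one uniformly random number | factor $O(\log^2 n)$ with probability $0.99$ (Corollary 4.4) |

The constant factor extends to any fixed number of campaigns. Unequal budgets cost a factor $\sqrt{k_b/k_r}$. Disjoint seeds cost a factor $1/p_*$, where $p_*$ is a lower bound on the probability of each user's strongest link.

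The guarantee of [1] needs neither reciprocity nor damping, so ours does not subsume it. To our knowledge, ours is the first guarantee for co-exposure under independent cascades whose factor depends on neither the size of the budget nor the size of the network. We have not optimized the constants, which are large. Proofs not given in the main text are in the supplementary material.

## 2 Related work

Garimella et al. [2] obtain constant factors for *balancing* exposure, an objective that also rewards users reached by neither campaign. Becker et al. [3] extend that problem to several campaigns and relate the case of three or more to densest sub-hypergraph problems. For complementary campaigns, Lu et al. [4] bound the objective by submodular functions and obtain data-dependent factors. The work closest to ours is [1], which maximizes a submodular lower bound defined on pairs of seeds. We run greedy on the co-exposure itself.

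Khanna and Lucier [6] showed that undirected networks allow better guarantees for classical influence maximization [5]. Our greedy recursion is the standard one [8], in the approximate form familiar from weak submodularity [9]. Corollary 4.4 is a smoothed analysis [10] with a single random parameter.

Our main external tool is Gladkov's three-point inequality [11]. De Azevedo and Hennebelle [7] have used a version of it for sets to bound adaptivity gaps in influence maximization, and Lemma B.1 is a statement of the same kind. Cutting a path at the boundary of an independent cluster follows Hutchcroft [12, Lemma 2.1], who used this step to bound the susceptibility by the triangle diagram. The ghost vertex is used as in Aizenman and Barsky [13]. The counting of merges was suggested by the sampling lemma of Karger, Klein and Tarjan [14]. Our use of small-set expansion parallels its use for sparse PCA [17].

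## 3 Problem definition

**Ingredients.** We are given a set $V$ of $n\ge2$ users, budgets $1\le k_r\le k_b\le n$, and probabilities $p^r_{uv},p^b_{uv}$ for a red and a blue campaign. Missing arcs have probability zero. A *link* is a pair $\{u,v\}$ with a nonzero probability, and there are $m$ links. Put
$$p_{uv}=\min\{p^r_{uv},p^r_{vu},p^b_{uv},p^b_{vu}\}.$$
The *skew* $\rho\ge1$ is the least number such that, on every link, all four probabilities are at most $\rho\,p_{uv}$. The instance is *reciprocal* if $\rho<\infty$ and *symmetric* if $\rho=1$. The symmetric network with probabilities $p_{uv}$ is its *core*.

**Propagation model.** The campaigns spread as mutually independent independent-cascade processes [5]. Let $C_\lambda(S_r,S_b)$ be the expected number of users reached by both campaigns from the seed sets $S_r,S_b$ when all probabilities are multiplied by $\lambda\in(0,1]$. This quantity is non-decreasing in each probability.

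**Possible-world semantics.** In a symmetric network, a cascade needs to examine each link at most once. Its reach therefore has the law given by undirected bond percolation. At *level* $t\in[0,1]$, each link $e$ is open independently with probability $tp_e$. Write $v\leftrightarrow S$ if an open path joins $v$ to $S$, and put
$$h_t(S,v)=\Pr\nolimits_t[v\leftrightarrow S],\qquad f_t(S)=\sum_v h_t(S,v)^2 .$$
In a symmetric network, $C_t(S_r,S_b)=\sum_v h_t(S_r,v)h_t(S_b,v)$. For other instances, $h_t$ and $f_t$ refer to the core.

**Problem 3.1** (CoEM with damping $\lambda$). *Let $\mathrm{OPT}_\lambda$ be the maximum of $C_\lambda(S_r,S_b)$ subject to $|S_r|\le k_r$ and $|S_b|\le k_b$. An $\alpha$-approximation at damping $\lambda$ is a pair within these budgets such that*
$$C_1(S_r,S_b)\ge \mathrm{OPT}_\lambda/\alpha .$$

The seed sets may overlap, as in [2]. Thus $\mathrm{OPT}_\lambda$ is also an upper bound on the optimum over disjoint seed sets, which [1] requires. Lemma 4.5 makes our solutions disjoint.

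## 4 Theoretical analysis

We begin with the negative results. The *Small-Set Expansion Hypothesis* (SSEH) [16] concerns a regular graph on $N$ vertices with random-walk matrix $P$. It states that for every $\eta>0$ there is $\delta>0$ such that, with $k=\delta N$, it is **NP**-hard to distinguish two cases:

- some $k$-set $S$ has $\langle 1_S,P1_S\rangle\ge(1-\eta)k$;
- every $k$-set $S$ has $\langle 1_S,P1_S\rangle\le\eta k$.

In particular, SSEH makes every constant factor **NP**-hard for Densest $k$-Subgraph.

**Theorem 4.1.** *Let $k_r=k_b$.*

*(a) Fix rationals $\rho>1$ and $\lambda\in(1/\rho,1]$. A polynomial-time $\alpha$-approximation at damping $\lambda$ for instances of skew $\rho$ yields an $O(\alpha)$-approximation for Densest $k$-Subgraph.*

*(b) Under SSEH, every constant factor at damping $1$ is **NP**-hard, even on symmetric instances.*

We turn to the structure of the objective. The usual analysis of greedy needs only one consequence of submodularity: the advantage of a set $S$ over the current set $A$ is at most the sum of $|S|$ marginal gains. This fails for co-exposure. Our main theorem restores it by damping $S$ and replacing it with a weighted set of other nodes. We write $A+y$ for $A\cup\{y\}$.

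**Theorem 4.2.** *Let $q\ge2$ be an integer, let $0<\varepsilon<1$, and put $\kappa_q(\varepsilon)=(300q/\varepsilon)^q$. For every symmetric network and every $S\subseteq V$ there are weights $\nu(y)\ge0$ with $\sum_y\nu(y)\le\kappa_q(\varepsilon)|S|$ such that, for all $A\subseteq V$ and all $v\in V$,*
$$h_{1-\varepsilon}(S,v)^q-h_1(A,v)^q\ \le\ \sum_{y\in V}\nu(y)\Big(h_1(A+y,v)^q-h_1(A,v)^q\Big).\tag{1}$$
*For $q=2$, the order $\varepsilon^{-2}|S|$ of the total weight is best possible as $\varepsilon\to0$.*

The weights record where clusters containing seeds merge as the level rises from $1-\varepsilon$ to $1$. There are few such merges, which bounds the total weight. Two independent paths from $S$ to $v$ give an opportunity for a merge at a node $y$. The three-point inequality shows that either these nodes $y$ reach $v$ well, or the probability of reaching $v$ grows quickly with the level. Integrating over the level gives (1).

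The weights appear only in the analysis, and the algorithm is ordinary greedy.

> **Algorithm 1: Core-Greedy**
> 1. Set $A\leftarrow\emptyset$.
> 2. Repeat $k_r$ times: add to $A$ a node $y$ that maximizes $f_1(A+y)$.
> 3. Return $(A,A)$.

**Theorem 4.3.** *If $\lambda\rho\le1-\varepsilon$ with $\varepsilon>0$, Algorithm 1 returns a pair with*
$$C_1(A,A)\ \ge\ f_1(A)\ \ge\ \frac{1}{2\kappa_2(\varepsilon)}\sqrt{\frac{k_r}{k_b}}\ \mathrm{OPT}_\lambda .$$

*Proof.* Let $\kappa=\kappa_2(\varepsilon)$ and $F_k=\max_{|S|\le k}f_{1-\varepsilon}(S)$, and let $A_j$ be the set after $j$ steps. Summing (1) over $v$ gives
$$F_k-f_1(A_j)\le\kappa k\,\big(f_1(A_{j+1})-f_1(A_j)\big).$$
Hence, for all $j$ and $k$,
$$f_1(A_j)\ge\big(1-e^{-j/(\kappa k)}\big)F_k.\tag{2}$$
In particular, $f_1(A)\ge F_{k_r}/(2\kappa)$ and $f_1(A)\ge k_rF_{k_b}/(2\kappa k_b)$. Every damped probability is at most $(1-\varepsilon)p_{uv}$, so Cauchy–Schwarz gives $\mathrm{OPT}_\lambda\le\sqrt{F_{k_r}F_{k_b}}$. Take the geometric mean of the two bounds on $f_1(A)$. ∎

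For equal budgets $k$, (2) also shows that $O(k\varepsilon^{-2}\log(1/\beta))$ greedy seeds attain $(1-\beta)\mathrm{OPT}_\lambda$.

The argument extends to $q$ independent campaigns of equal budget, with the skew taken over all $2q$ probabilities of a link. Run greedy on $\sum_v h_1(A,v)^q$ and replace Cauchy–Schwarz by Hölder's inequality. This gives the factor $2\kappa_q(\varepsilon)$ for the expected number of users who see all $q$ campaigns.

On a symmetric network, the damping can be removed at most virality levels.

**Corollary 4.4.** *Fix a symmetric instance and $\eta\in(0,1]$. Let $A^{(t)}$ be the greedy set for the probabilities $tp_e$. Then*
$$C_t(A^{(t)},A^{(t)})\ge10^{-7}\eta^2\sqrt{k_r/k_b}\ \mathrm{OPT}_t$$
*for all $t\in(0,1]$ outside a set $T$ with $\int_T dt/t\le\eta\ln(n/k_r)$.*

*Proof.* The function $\varphi(x)=\ln\mathrm{OPT}_{e^{-x}}$ is non-increasing and takes values in $[\ln k_r,\ln n]$. Therefore
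$$\int_0^\infty\big(\varphi(x)-\varphi(x+\eta)\big)\,dx\le\eta\ln(n/k_r).$$
So the integrand exceeds $1$ on a set of measure at most $\eta\ln(n/k_r)$. At every other $x$, apply Theorem 4.3 to the network at level $t=e^{-x}$, with $\varepsilon=1-e^{-\eta}\ge\eta/2$. Damping by $e^{-\eta}$ reduces its optimum by a factor of at most $e$. ∎

Taking $\eta=1/(100\ln n)$ gives the last row of the table in Section 1.

Finally, we make the seed sets disjoint. Let $p_*=\min_u\max_vp_{uv}$.

**Lemma 4.5.** *Given $A$, one can find in linear time disjoint sets $S_r,S_b$, each of size at most $|A|$, with $C_1(S_r,S_b)\ge p_*f_1(A)$.*

Without a lower bound on $p_*$, the disjoint problem is as hard as Densest $k$-Subgraph even on symmetric networks with fixed damping; see Section D.

## 5 Algorithms

Algorithm 1 uses exact values of $f_1$, which must be estimated in practice. The reverse-reachable pair sets of [1] can have quadratic size. We sample entire worlds instead.

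**Definition 5.1** (Two-world sample). *Draw two independent worlds of the core at level $t$. For $S\subseteq V$, let $Z_S$ be the number of nodes connected to $S$ in both.*

We have $\mathbb E[Z_S]=f_t(S)$, and one sample gives $Z_{A+y}$ for all $y$ in linear time. The difficulty is that rare large cascades could make the variance large. We control it with a second percolation inequality.

Let $\tau_t$ be the matrix with entries $\Pr_t[u\leftrightarrow v]$, and let $\Lambda_t$ be its largest eigenvalue. Let
$$B_t=\max_y\sum_v\tau_t(y,v)^2$$
be the co-exposure of the best single seed. In percolation theory, $B_t$ is known as the bubble diagram.

**Theorem 5.1.** *In every symmetric network, for $0\le t_0<t_1\le1$,*
$$\Lambda_{t_0}\le \frac{121\,B_{t_1}}{(t_1-t_0)^2}.$$

The bound passes to infinite locally finite graphs by exhaustion. Since also $B_t\le\Lambda_t^2$, the threshold $p_{2\to2}$ for $\ell^2$-boundedness of the two-point function [19] equals the threshold for uniform finiteness of the bubble diagram, on every such graph.

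Our sampling algorithm has two phases.

1. Put $L=4\lceil\log_2n\rceil$ and $t_i=1-\varepsilon/2+i\varepsilon/(2L)$. Choose an odd $i\in\{1,\dots,L-1\}$ uniformly at random.
2. Run $k_r$ greedy steps on $f_{t_i}$. In each step, estimate all candidate values by a median of means from $\Theta(k_r^2\varepsilon^{-6}\log^7n)$ fresh two-world samples.

**Theorem 5.2.** *If $\lambda\rho\le1-\varepsilon$ with $\varepsilon>0$, this algorithm runs in time $O(k_r^3\varepsilon^{-6}(n+m)\log^7n)$. With probability at least $1/3$ it returns a set $A$ with*
$$C_1(A,A)\ \ge\ f_1(A)\ \ge\ \frac1{4\kappa_2(\varepsilon/2)}\sqrt{\frac{k_r}{k_b}}\ \mathrm{OPT}_\lambda .$$

In particular, the factor $O(\varepsilon^{-2}\sqrt{k_b/k_r})$ holds in expectation.

## 6 Conclusions

For equal budgets and shared seeds, co-exposure admits a constant-factor approximation at damping $\lambda$ when $\lambda\rho<1$. When $\lambda\rho>1$ it admits none, unless Densest $k$-Subgraph does. The positive result rests on inequality (1), which lets the standard greedy analysis apply to an objective that is not submodular.

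Two questions remain open. Can another algorithm improve the factor $\varepsilon^{-2}$? And is damping by $1-\varepsilon$ enough when both campaigns use the same undirected network but have very different viralities?

## Broader impact

The results are theoretical, and we report no experiments. They apply to mutual ties and give no guarantee for networks with one-way links. Seeing both campaigns need not reduce polarization, and the objective takes no account of whether either campaign is truthful.

---

# Supplementary material

## A Proof of Theorem 4.1

### Part (a)

Take a Densest $k$-Subgraph instance with $N$ vertices, at least one edge, and $k\ge2$. Let $e(X,Y)$ count the ordered adjacent pairs in $X\times Y$, and let $D$ be its maximum over $|X|,|Y|\le k$.

It suffices to approximate $D$. Indeed, $D$ is at least twice the Densest $k$-Subgraph optimum. Conversely, $X\cup Y$ spans at least $e(X,Y)/2$ edges, and repeatedly deleting a vertex of minimum degree until at most $k$ remain keeps at least a sixth of them.

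*Construction.* Choose $\ell=O(\log N)$, $\ell\ge2$, with $(\lambda\rho)^{-\ell}\le N^{-4}/4$. A *red cable* between two nodes consists of $\lceil\lambda^{-\ell}\rceil$ internally disjoint paths of $\ell$ links. Its links have red probability $1$ and blue probability $1/\rho$, in both directions. Blue cables are defined with the colors exchanged.

Create nodes $r_x,b_x$ for each vertex $x$. For each ordered adjacent pair $(x,y)$, create a node $z_{xy}$ with a red cable to $r_x$ and a blue cable to $b_y$. Let $M$ be the number of nodes so far. Attach $M$ leaves to each $z_{xy}$, with all probabilities equal to $1$. The instance has polynomial size and skew $\rho$. Both budgets are $k$.

*Analysis.* At damping $\lambda$, a cable transmits its own color with probability at least $1-1/e$. Seeding $\{r_x:x\in X\}$ and $\{b_y:y\in Y\}$ for an optimal pair $X,Y$ shows that $\mathrm{OPT}_\lambda\ge\lambda^2MD/3$.

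Without damping, a cable transmits the other color from end to end with probability at most $2(\lambda\rho)^{-\ell}$. So, except with probability $N^{-2}$, no cable does. In that event, a red seed reaches the nodes $z_{xy}$ and their leaves for at most one $x$, which is determined by the position of the seed. The same holds for a blue seed and $y$.

A feasible pair thus determines sets $X,Y$ of size at most $k$. There are at most $MN^2$ nodes, so
$$C_1(S_r,S_b)\le M\big(e(X,Y)+2\big).$$
An $\alpha$-approximation gives $e(X,Y)+2\ge\lambda^2D/(3\alpha)$. The better of $(X,Y)$ and a single edge is then an $O(\alpha)$-approximation of $D$. ∎

### Part (b)

*Construction.* Let $P$ be a symmetric doubly stochastic $N\times N$ matrix, and fix $z\in(0,1/4]$. Create $N$ *hubs* and $N$ *communities*. Each community is a clique of $M$ nodes with link probability $(1+z)/M$. Link hub $s$ to every node of community $u$ with probability $P(s,u)/(4zM)$.

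We use the classical description of a supercritical random graph [18, Section 4.4]. With probability $1-M^{-\Omega(1)}$, a community has one *giant* component of size $(\zeta+o(1))M$, and all its other components have size $O(\log M)$. Here $\zeta>0$ solves $1-\zeta=e^{-(1+z)\zeta}$, and $z<\zeta<2z$. Call such a community typical. We take $M$ to be a sufficiently large polynomial in $N$.

*Lower bound.* Let $S$ be a set of hubs. A node of community $u$ is connected to $S$ with probability at least $(1-o(1))\,z\,(1-e^{-(P1_S)(u)/4})$. For large $M$ this gives
$$f_1(S)\ge z^2M\|P1_S\|_2^2/25.\tag{3}$$

*Upper bound.* Let $|A|\le N$. Let $S$ be the set of hubs in $A$, and let $a(u)$ count the nodes of $A$ in community $u$. Fix $v\notin A$ in community $u$.

Put a mark on $v$, on each community node of $A$, and on the community endpoint of each open hub link. The expected number of pairs of marks is $O(N^2)$. In a typical community, two given nodes share a small component with probability $O(\log M/M)$. Two open hub links share a community endpoint with probability $O(N/M)$. Hence, outside an event of probability $o(1/N)$, all communities are typical and no small component carries two marks. A simple open path from $v$ to $A$ then visits only hubs and giants.

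Given that the communities are typical, one specified node lies in a giant with probability at most $2z$, and two do so with probability at most $4z^2$. Given the communities, the hub–giant adjacencies are independent, with probabilities at most $P(s,u)/2$. A union bound over simple paths of hubs and giants gives
$$h_1(A,v)\le2z\Big(\sum_{\ell\ge1}\big((P/2)^\ell1_S\big)(u)+\min\{1,w(u)\}\Big)+o(1/N),$$
where $w=2z\sum_{\ell\ge0}(P/2)^\ell a$. Since $P$ is a contraction in $\ell^2$,
$$f_1(A)\le8z^2M\big(\|P1_S\|_2^2+\|\min\{1,w\}\|_2^2\big)+o(M).\tag{4}$$
Moreover, $\|\min\{1,w\}\|_2^2\le\|w\|_1=4z|A|$.

*Reduction.* Apply the construction to an SSEH instance with $\eta\le1/2$, and let both budgets be $k$. In the first case of SSEH, $\|P1_S\|_2^2\ge k/4$ for some $k$-set $S$. So $\mathrm{OPT}_1\ge z^2Mk/100$ by (3).

In the second case, let $|S|\le k$, $\beta=\eta^{1/3}$ and $T=\{u:(P1_S)(u)>\beta\}$. Then $|S\cup T|\le2k/\beta$. Averaging over $k$-subsets of $S\cup T$, or padding it if it is smaller, gives
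$$\langle1_T,P1_S\rangle\le2(2/\beta)^2\eta k=8\beta k.$$
Therefore $\|P1_S\|_2^2\le\beta k+\langle1_T,P1_S\rangle\le9\beta k$.

Given a constant $\alpha$, choose rationals $z,\eta$ with $8(9\beta+4z)<1/(200\alpha)$. By Cauchy–Schwarz, $C_1(S_r,S_b)\le\max\{f_1(S_r),f_1(S_b)\}$. So in the first case, (4) shows that one of the two sets in an $\alpha$-approximation has a hub set $S$ with $\|P1_S\|_2^2>9\beta k$. This condition can be checked in polynomial time, and it cannot hold in the second case. ∎

## B Two percolation lemmas

In this section, $\Gamma$ is a finite undirected graph whose links are open independently with probabilities $\pi_{xy}$. A connection *off* $Z$ is one that uses no node of $Z$. We use three known results.

- **BK inequality** [15, Section 2.3]. The probability that increasing events occur on disjoint sets of open links is at most the product of their probabilities.
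- **Russo's formula** [15, Section 2.4]. The derivative of the probability of an increasing event with respect to $\pi_e$ is the probability that $e$ is pivotal.
- **Gladkov's inequality** [11, Theorem 6.2]. For nodes $a,b,c$,
$$\Pr[a\leftrightarrow b\leftrightarrow c]^2\le8\Pr[a\leftrightarrow b]\Pr[a\leftrightarrow c]\Pr[b\leftrightarrow c].$$
It is stated there for distinct nodes and is trivial otherwise.

**Lemma B.1.** *For nodes $v,y$ and a set $U$,*
$$\Pr[v\leftrightarrow y,\ y\leftrightarrow U]^2\le16\Pr[v\leftrightarrow y]\Pr[v\leftrightarrow U]\Pr[y\leftrightarrow U].$$

*Proof.* Put $a=\Pr[v\leftrightarrow y]$ and $b=\Pr[v\leftrightarrow U]\Pr[y\leftrightarrow U]$, and assume $U\neq\emptyset$. If $a\le b$, the left side is at most $a^2\le ab$. This includes the cases $v\in U$ and $y\in U$.

Otherwise, contract $U$ to one node and merge parallel links. The probabilities of connection to $U$ do not change. After contraction, $v\leftrightarrow y$ requires either an original connection or disjoint paths from $v$ and $y$ to $U$. By BK this has probability at most $a+b\le2a$. Now apply Gladkov's inequality. ∎

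Fix a node $g$. For an oriented link $(x,y)$, define
$$D_{xy}(U)=\Pr[x\leftrightarrow g,\ y\not\leftrightarrow g,\ y\leftrightarrow U],$$
$$X_{xy}(v,U)=\Pr[x\leftrightarrow g,\ y\not\leftrightarrow g,\ y\leftrightarrow U,\ y\leftrightarrow v].$$
We write $D_{xy}(v)$ for $D_{xy}(\{v\})$. On the event defining $D_{xy}(v)$, the link $\{x,y\}$ is pivotal for $v\leftrightarrow g$. The events for its two orientations are disjoint.

**Lemma B.2.** *Let $v\ne g$.*

*(i) We have $X_{xy}(v,U)^2\le16\Pr[v\leftrightarrow U\text{ off }g]\,D_{xy}(U)\,D_{xy}(v)$.*

*(ii) Suppose that numbers $c$ and $d(y)\ge0$ satisfy*
$$c\le\sum_{x\notin Z,\ y\in Z}\Pr[x\leftrightarrow g\text{ off }Z]\ \pi_{xy}\,d(y)\tag{5}$$
*for every node set $Z$ with $v\in Z$ and $g\notin Z$. Then*
$$c\,\Pr[v\leftrightarrow U,\ v\not\leftrightarrow g]\le\sum_{(x,y):\,y\ne g}\pi_{xy}\,d(y)\,X_{xy}(v,U).$$

*(iii) Condition (5) holds for $c=\Pr[v\leftrightarrow g]$ and $d(y)=\Pr[y\leftrightarrow v\text{ off }g]$.*

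*Proof.* (i) Condition on the node set $W$ of the cluster of $g$. The links of $\Gamma-W$ keep their original law, which we denote by $\Pr_W$. Connections to nodes of $W$ have $\Pr_W$-probability zero. Apply Lemma B.1 in $\Gamma-W$, and use $\Pr_W[v\leftrightarrow U]\le\Pr[v\leftrightarrow U\text{ off }g]$. This gives
$$X_{xy}(v,U)\le4\Pr[v\leftrightarrow U\text{ off }g]^{1/2}\ \mathbb E\Big[1_{x\in W,\,y\notin W}\sqrt{\Pr\nolimits_W[y\leftrightarrow U]\Pr\nolimits_W[y\leftrightarrow v]}\Big].$$
By Cauchy–Schwarz, the expectation is at most $\sqrt{D_{xy}(U)D_{xy}(v)}$.

(ii) Let $K$ be the node set of the cluster of $v$. The event $K=Z$ depends only on links meeting $Z$. So, for $x,g\notin Z$,
$$\Pr[K=Z]\Pr[x\leftrightarrow g\text{ off }Z]=\Pr[K=Z,\ x\leftrightarrow g].$$
Multiply (5) by $\Pr[K=Z]$ and sum over the sets $Z$ that meet $U$ and avoid $g$.

(iii) Cut a simple open path from $g$ to $v$ at the link $(x,y)$ by which it first enters $Z$. Its three parts witness, disjointly, that $g\leftrightarrow x$ off $Z$, that $\{x,y\}$ is open, and that $y\leftrightarrow v$ off $g$. Apply the union bound and BK. ∎

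## C Proof of Theorem 4.2

Let $G$ denote the symmetric network.

**Step 1: the weights.** For $j\ge0$, put $\theta_j=2^{-j}$. Form $\Gamma_{j,t}$ from $G$ at level $t$ by adding a *ghost* node $g$, linked to each $s\in S$ with probability $1-e^{-\theta_j}$. Let $N_v$ be the number of nodes of $S$ in the cluster of $v$ in $G$. In $\Gamma_{j,t}$ we have
$$u_j(t,v):=\Pr[v\leftrightarrow g]=\mathbb E_t\big[1-e^{-\theta_jN_v}\big].$$
The quantities $D_{xy}$ and $X_{xy}$ below refer to $\Gamma_{j,t}$. Russo's formula gives
$$\sum_{x,y\in V}p_{xy}D_{xy}(v)\le\partial_tu_j(t,v).\tag{6}$$

Define
$$\mu_{j,t}(y)=\sum_{s\in S}\sum_{x\in V}p_{xy}D_{xy}(s),\qquad \nu_j=1_S+\int_{1-\varepsilon}^1\mu_{j,t}\,dt.$$
By (6), each $s\in S$ contributes total weight at most $1$ to the integral. Thus $\sum_y\nu_j(y)\le2|S|$.

Put $\sigma=\sum_{j\ge1}\theta_j^{1/q}=1/(2^{1/q}-1)\le3q/2$, and let
$$\nu=13^{q-1}1_S+16\,(32/\varepsilon)^q\,\sigma^{q-1}\sum_{j\ge1}\theta_j^{1/q}\nu_j .$$
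Its total weight is at most $\big(13^{q-1}+32(48q/\varepsilon)^q\big)|S|\le\kappa_q(\varepsilon)|S|$.

**Step 2: users who are already well reached.** Fix $A$ and $v$, and drop $v$ from the notation $u_j(t,v)$. Write
$$h=h_{1-\varepsilon}(S,v),\qquad H=h_1(A,v),\qquad u_*=u_0(1-\varepsilon),$$
$$\delta_y=h_1(A+y,v)-H=\Pr\nolimits_1[v\leftrightarrow y,\ v\not\leftrightarrow A].$$
Since $u_*\ge(1-1/e)h$, we have $h\le1.6\,u_*$. Also,
$$(H+\delta_y)^q-H^q\ge\max\{qH^{q-1}\delta_y,\ \delta_y^q\}.$$

Suppose that $u_*\le8H$. Then $h\le13H$, and the union bound gives $h-H\le\sum_{s\in S}\delta_s$. Consequently
$$h^q-H^q\le q(13H)^{q-1}\sum_{s\in S}\delta_s,$$
and the term $13^{q-1}1_S$ of $\nu$ proves (1).

From now on, assume $u_*>8H$. It suffices to prove $h^q\le\sum_y\nu(y)\delta_y^q$.

**Step 3: accounting for $A$.** We claim that (5) holds in $\Gamma_{j,t}$ with $c=u_j(t)-H$ and $d(y)=\delta_y$.

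Couple the levels $t$ and $1$ using one uniform variable per link of $G$. Let $Y$ be the set of nodes connected to $A$ in $G$ at level $1$. The event $\{v\leftrightarrow g,\ v\notin Y\}$ has probability at least $u_j(t)-H$.

Condition on $Y$, with $v\notin Y$. All links between $Y$ and $V\setminus Y$ are closed at level $t$, so a simple open path from $g$ to $v$ avoids $Y$. The links of $\Gamma_{j,t}-Y$ keep their original law. Apply Lemma B.2(iii) in that graph, with the set $Z\setminus Y$. By monotonicity, the conditional probability of $v\leftrightarrow g$ is at most
$$\sum_{x\notin Z,\ y\in Z}\Pr[x\leftrightarrow g\text{ off }Z]\ \pi_{xy}\ \Pr\nolimits_1[y\leftrightarrow v\text{ in }G-Y].$$
Only the last factor depends on $Y$. We take it to be zero when $y$ or $v$ lies in $Y$, and its expectation over $Y$ is then $\delta_y$. This proves the claim.

**Step 4: a differential inequality.** Let $j\ge1$. Choose a random set $U\subseteq S$ by keeping each node with probability $1-e^{-\theta_j}$, independently of everything else. Then
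$$\mathbb E_U\Pr[v\leftrightarrow U\text{ off }g]=u_j,$$
$$\mathbb E_U\Pr[v\leftrightarrow U,\ v\not\leftrightarrow g]=\mathbb E_t\big[(1-e^{-\theta_jN_v})e^{-\theta_jN_v}\big]=u_{j-1}-u_j.$$
Let $\bar X_{xy}$ and $\bar D_{xy}$ be the averages of $X_{xy}(v,U)$ and $D_{xy}(U)$ over $U$. Lemma B.2(ii) and Step 3 give
$$(u_{j-1}-u_j)(u_j-H)\le\sum_{(x,y):\,y\ne g}\pi_{xy}\,\delta_y\,\bar X_{xy}.\tag{7}$$

Lemma B.2(i) and Cauchy–Schwarz over $U$ give $\bar X_{xy}^2\le16u_j\bar D_{xy}D_{xy}(v)$. We also have $\bar X_{xy}\le D_{xy}(v)$. Multiplying the first bound by the $(q-2)$-th power of the second, we obtain
$$\bar X_{xy}\le(16u_j\bar D_{xy})^{1/q}\,D_{xy}(v)^{1/q'},\qquad q'=\frac q{q-1}.$$

Put $Q_j(t)=\sum_y\mu_{j,t}(y)\delta_y^q$ and $R=\sum_{s\in S}\delta_s^q$. We bound the two kinds of link in (7) separately.

*Links of $G$.* Here $\pi_{xy}\le p_{xy}$ and $\bar D_{xy}\le\theta_j\sum_{s\in S}D_{xy}(s)$. By Hölder's inequality and (6), these links contribute at most
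$$(16u_j\theta_jQ_j)^{1/q}(\partial_tu_j)^{1/q'}.$$

*Ghost links $(g,s)$.* Here $\pi_{gs}\le\theta_j$ and $\bar D_{gs}\le1$. Moreover,
$$\sum_{s\in S}\theta_jD_{gs}(v)=\mathbb E_t\big[\theta_jN_ve^{-\theta_jN_v}\big]\le u_j.$$
By Hölder's inequality, these links contribute at most $(16u_j\theta_jR)^{1/q}u_j^{1/q'}$.

Together,
$$(u_{j-1}-u_j)(u_j-H)\le(16\theta_j)^{1/q}\,u_j\left[Q_j^{1/q}\Big(\frac{\partial_tu_j}{u_j}\Big)^{1/q'}+R^{1/q}\right].\tag{8}$$

**Step 5: summing and integrating.** Fix $t\in[1-\varepsilon,1]$, so that $u_0\ge u_*>0$. The sequence $u_j$ decreases to zero and satisfies $u_{j+1}\ge u_j/2$. Let $J\ge1$ be the last index with $u_J\ge u_0/4$. Then $u_J<u_0/2$, and so
$$\sum_{j=1}^J(u_{j-1}-u_j)\ge u_0/2.$$
For $j\le J$ we have $H<u_*/8\le u_j/2$, and hence $u_j-H\ge u_j/2$.

Insert this in (8), cancel $u_j$, and sum over $1\le j\le J$. Dividing by $u_0\ge\max\{u_j,u_*\}$ gives
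$$\frac14\le\sum_{j\ge1}(16\theta_j)^{1/q}\left[Q_j^{1/q}\Big(1_{u_j\ge u_*/4}\,\frac{\partial_tu_j}{u_j^{1+q'}}\Big)^{1/q'}+\frac{R^{1/q}}{u_*}\right].\tag{9}$$

Since $u_j$ is non-decreasing in $t$,
$$\int_{1-\varepsilon}^11_{u_j\ge u_*/4}\,\frac{\partial_tu_j}{u_j^{1+q'}}\,dt\le\int_{u_*/4}^\infty\frac{dx}{x^{1+q'}}\le(4/u_*)^{q'}.$$
Let $\Psi_j=\sum_y\nu_j(y)\delta_y^q=R+\int_{1-\varepsilon}^1Q_j\,dt$. Integrating (9) and applying Hölder's inequality in $t$, we get
$$\frac\varepsilon4\le\frac5{u_*}\sum_{j\ge1}(16\theta_j)^{1/q}\Psi_j^{1/q}.$$
Finally, use $h\le1.6u_*$ and Jensen's inequality with the weights $\theta_j^{1/q}/\sigma$:
$$h^q\le16\,(32/\varepsilon)^q\,\sigma^{q-1}\sum_{j\ge1}\theta_j^{1/q}\Psi_j\le\sum_y\nu(y)\delta_y^q.$$
This proves (1).

**Optimality for $q=2$.** Let $\varepsilon\le1/12$. Use the network from the proof of Theorem 4.1(b) with $z=3\varepsilon$, $N=\lceil\varepsilon^{-2}\rceil$, all entries of $P$ equal to $1/N$, and $M\to\infty$. Let $S$ be the set of all hubs and $A=\emptyset$.

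Since $(1-\varepsilon)(1+z)\ge1+\varepsilon$, the giants at level $1-\varepsilon$ have at least $\varepsilon M$ nodes with high probability. Each is adjacent to a hub with probability $\Omega(1)$. Thus $f_{1-\varepsilon}(S)=\Omega(\varepsilon^2MN)$.

For a single hub $s$ we have $\|P1_s\|_2^2=1/N$. For a single community node we have $\|w\|_2^2\le16z^2$. So (4) gives $f_1(\{y\})=O(\varepsilon^4M)$ for every $y$. Summing (1) over $v$ forces $\sum_y\nu(y)=\Omega(\varepsilon^{-2}|S|)$. ∎

## D Proof of Lemma 4.5

Assume $p_*>0$. Select the strongest core link of each node of $A$, and take a spanning forest of the graph formed by these links. The forest has at most $|A|$ links and no isolated nodes. Let $S_r,S_b$ be the classes of a proper two-coloring of it. Each link has one endpoint in each class, so both classes have size at most $|A|$.

Explore the cluster of a user $v$ in the core one link at a time, and stop on first reaching $S_r\cup S_b$ (at once, if $v$ lies in it). Let $a$ and $b$ be the probabilities of stopping in $S_r$ and in $S_b$. Then $a+b\ge h_1(A,v)$.

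No forest link has been examined when the exploration stops. The node reached is therefore joined to the other class with conditional probability at least $p_*$. Hence
$$h_1(S_r,v)\,h_1(S_b,v)\ge(a+p_*b)(b+p_*a)\ge p_*(a+b)^2 .$$
Sum over $v$, and recall that the actual probabilities dominate those of the core. ∎

For the remark after the lemma, give every edge of an $N$-vertex graph the probability $p=N^{-4}$. For disjoint seed sets,
$$C_t(S_r,S_b)=2tp\,e(S_r,S_b)+O(p^2N^3)=p\big(2t\,e(S_r,S_b)+O(1/N)\big).$$
A maximum cut of a densest $k$-subgraph contains at least half of its edges. So, at any fixed damping, an $\alpha$-approximation of the disjoint optimum gives an $O(\alpha)$-approximation for Densest $k$-Subgraph, as in Section A.

## E Proof of Theorem 5.1

Write $B=B_{t_1}$. The function $\Lambda_t\ge1$ is non-decreasing and Lipschitz in $t$. Fix a level $t\in(t_0,t_1)$ at which it is differentiable, and drop $t$ from the notation. Let $\phi\ge0$ be a unit eigenvector of $\tau$ for $\Lambda$. The variational formula for $\Lambda$ gives $\Lambda'=\phi^\top\tau'\phi$.

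Apply Lemma B.2 in the network itself, with a node $g\in V$ and $U=\{a\}$. We write $D^g_{xy}$ to show the dependence on $g$. Split the event $a\leftrightarrow v$ according to whether $v\leftrightarrow g$. Bound the first part by Gladkov's inequality and the second by the lemma:
$$\tau(a,v)\tau(v,g)\le3\,\tau(v,g)\sqrt{\tau(a,g)\tau(a,v)\tau(v,g)}+4\sum_{(x,y)}p_{xy}\,\tau(y,v)\sqrt{\tau(a,v)D^g_{xy}(a)D^g_{xy}(v)}.$$
When $v=g$, the second part is empty and the bound still holds.

Multiply by $\phi_a\phi_g$ and sum over $a,g,v$. The left side becomes $\Lambda^2$. By Cauchy–Schwarz, the first term on the right sums to at most
$$3\Big(\sum\phi_a\phi_g\,\tau(a,g)\tau(v,g)^2\Big)^{1/2}\Big(\sum\phi_a\phi_g\,\tau(a,v)\tau(v,g)\Big)^{1/2}\le3\sqrt{B\Lambda}\,\Lambda .$$
The second term sums to at most
$$4\Big(\sum\phi_a\phi_g\,p_{xy}D^g_{xy}(a)\,\tau(y,v)^2\Big)^{1/2}\Big(\sum\phi_a\phi_g\,\tau(a,v)\,p_{xy}D^g_{xy}(v)\Big)^{1/2}.$$
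Russo's formula gives $\sum_{(x,y)}p_{xy}D^g_{xy}(a)\le\tau'(a,g)$. The two sums are therefore at most $B\Lambda'$ and $\phi^\top\tau\tau'\phi=\Lambda\Lambda'$, respectively. We conclude that
$$\Lambda^{3/2}\le\sqrt B\,(3\Lambda+4\Lambda').$$

With $\xi=\Lambda^{-1/2}$, this reads $B^{-1/2}\le3\xi-8\xi'$. Since $\xi$ is positive and non-increasing, integration gives $(t_1-t_0)B^{-1/2}\le11\,\xi(t_0)$. ∎

## F Proof of Theorem 5.2

Write $k=k_r$ and $\Phi_i=\max_{|S|\le k}f_{t_i}(S)\in[1,n]$. Call an odd index $i$ *good* if $\Phi_{i+1}\le2\Phi_{i-1}$. At most $\log_2n$ of the $L/2$ odd indices are not good, so the chosen index is good with probability at least $1/2$. Assume that it is, and work at level $t_i$.

**Variance.** Since $B_{t_{i+1}}\le\Phi_{i+1}\le2\Phi_i$, Theorem 5.1 gives $\Lambda_{t_i}=O(L^2\varepsilon^{-2})\Phi_i$. Let $|S|\le k$ and $h(v)=h_{t_i}(S,v)$. By BK and Lemma B.1,
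$$\Pr[u\leftrightarrow S,\ v\leftrightarrow S]\le h(u)h(v)+4\sqrt{\tau(u,v)h(u)h(v)}.$$
Consequently
$$\mathbb E[Z_S^2]=\sum_{u,v}\Pr[u\leftrightarrow S,\ v\leftrightarrow S]^2\le2\Phi_i^2+32\Lambda_{t_i}\Phi_i=O(L^2\varepsilon^{-2})\,\Phi_i^2 .$$

Put $\kappa'=\kappa_2(\varepsilon/(2L))$ and $\gamma=1/(16\kappa'k)$. In each step, take the median of $\Theta(\log n)$ means, each of $\Theta(L^2\varepsilon^{-2}\gamma^{-2})$ samples. This is $\Theta(k^2\varepsilon^{-6}\log^7n)$ samples per step. By Chebyshev's inequality, the Chernoff bound and a union bound, all of the at most $kn$ estimates have error at most $\gamma\Phi_i$ with probability at least $2/3$. Assume this too.

**Approximation.** Each step is within $2\gamma\Phi_i$ of the best one. Apply Theorem 4.2 to the network with probabilities $t_ip_e$. The recursion leading to (2) then gives, for all $K\ge k$ and $\varepsilon'\in(0,1)$,
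$$f_{t_i}(A)\ge\frac{k}{2\kappa_2(\varepsilon')K}\max_{|S|\le K}f_{(1-\varepsilon')t_i}(S)-\frac{\Phi_i}{8\kappa'}.\tag{10}$$

First take $K=k$ and $\varepsilon'=\varepsilon/(2L)$. Then $(1-\varepsilon')t_i\ge t_{i-1}$, so the maximum is at least $\Phi_{i-1}\ge\Phi_i/2$. Hence $f_{t_i}(A)\ge\Phi_i/(8\kappa')$. The error term in (10) is thus at most $f_{t_i}(A)$, and it can be dropped at the cost of a factor $2$.

Now take $\varepsilon'=\varepsilon/2$, for which $(1-\varepsilon')t_i\ge1-\varepsilon$. With $F_K$ as in the proof of Theorem 4.3,
$$f_1(A)\ge f_{t_i}(A)\ge\frac{k\,F_K}{4\kappa_2(\varepsilon/2)K}.$$
The geometric mean of the cases $K=k_r$ and $K=k_b$ gives the claimed guarantee.

**Running time.** In each of the two worlds, give label $0$ to all clusters that meet $A$, and give the other clusters distinct nonzero labels. Let $N(a,b)$ count the nodes with the pair of labels $(a,b)$. If $y$ has labels $(a_y,b_y)$, then $Z_{A+y}$ is the sum of $N(a,b)$ over the set $\{0,a_y\}\times\{0,b_y\}$.

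Graph search and radix sorting compute these sums for all $y$ in time $O(n+m)$. Multiplying by the number of samples and by the $k$ steps gives the stated bound. ∎
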